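\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newcommand{\Pro}{\mathbb P}
\newcommand{\Ex}{\mathbf E}
\newcommand{\mE}{\mathcal E}
\newcommand{\mX}{\mathcal X}
\newcommand{\bF}{\mathbf F}
\newcommand{\ths}{\theta^*}
\newcommand{\hth}{\hat\theta}
\newcommand{\tth}{\tilde\theta}
\newcommand{\lamn}{\lambda_n}
\newcommand{\hlamn}{\hat\lambda_n}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{An elementary proof of the oracle inequality\\ for ranking with Lasso penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Rejchel's oracle inequality for minimizers of
$U$-processes with the Lasso penalty. The only probabilistic inequalities taken without
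proof are those of Jensen and Markov. The original theorem asserts that at least one of
two bounds holds with high probability. Under the same assumptions we show that the second
bound alone holds with that probability.
\end{abstract}

\section{Introduction}
\label{intro}

When a model has many candidate predictors and few useful ones, the Lasso penalty
\citep{tib:96} is a standard way to fit it. Its quality is described by oracle
inequalities, which compare the estimator with the best sparse approximation of the
target. \citet{rej:15} proved such an inequality for pairwise ranking. Our aim is to
obtain his theorem by elementary means. We first recall the setting.

Let $Z=(X,Y)$, $Z'=(X',Y')$ and $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent and
identically distributed in $\mX\times\mathbb R$, where $\mX\subset\mathbb R^d$ and
$n\ge2$. A ranking rule is a measurable function $f:\mX\times\mX\to\mathbb R$, whose
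positive value at $(X,X')$ is read as the guess $Y>Y'$. Given a loss
$\phi:\mathbb R\to[0,\infty)$, put $\phi_f(z,z')=\phi[{\rm sign}(y-y')f(x,x')]$. For a
function $g$ of two observations we write
$$
\Ex g=\Ex g(Z,Z'),\qquad U_ng=\frac1{n(n-1)}\sum_{i\ne j}g(Z_i,Z_j),
$$
and we regard functions of $(x,x')$ as functions of $(z,z')$. The risk of $f$ is
$Q(f)=\Ex\phi_f$ and its empirical risk is $Q_n(f)=U_n\phi_f$. The target $f^0$ minimizes
$Q$ over a class $\bF$ of ranking rules.

Fix measurable base functions $\psi_1,\ldots,\psi_m$ on $\mX\times\mX$, with $m\ge2$, and
let $f_\theta=\sum_k\theta_k\psi_k$. Let $\Theta\subset\mathbb R^m$ be a convex set such
that $f_\theta\in\bF$ for all $\theta\in\Theta$. The estimator $\hth$ is a measurable
minimizer over $\Theta$ of
\begin{equation}
\label{crit}
Q_n(f_\theta)+\hlamn|\theta|_1,
\end{equation}
where $|\theta|_1=\sum_k|\theta_k|$ and $\hlamn$ is computed from the sample.

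For sums of independent losses, oracle inequalities of this type were established by
\citet{targeer:06}, \citet{geer:08} and \citet[Theorem 6.4]{bulgeer:11}. For
\eqref{crit} the result is Theorem 1 of \citet{rej:15}, and his is the only proof of it
that we know. It rests on Talagrand's concentration inequality in the form due to
\citet{bousquet:02}. It also quotes the symmetrization lemma, the contraction principle,
a maximal inequality of Bernstein type and Bernstein's inequality for $U$-statistics.
A deterministic argument with two different outcomes is then carried out twice.

The proof below quotes none of these five results. Talagrand's inequality is not needed,
because we bound an exponential moment of the process directly. This idea is taken from
the independent case, see the proof of Lemma 5 in \citet{bc:11}. Symmetrization and
contraction are done together, in a computation with one random variable and four
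numbers. The Bernstein inequalities give way to a single one-line estimate. Finally, the
deterministic part becomes a weighted sum of two inequalities and is carried out once.

Section~\ref{AandM} contains the assumptions and the theorem. Section~\ref{discussion}
describes the origin of each step of the proof, and Section~\ref{conclusions} comments on
its scope. The proof itself is given in Appendices~\ref{stochar} and~\ref{detar}.

\section{Assumptions and main result}
\label{AandM}

The four assumptions are those of \citet{rej:15}. In what follows $\|\cdot\|$ is a
pseudonorm on a linear space that contains $\bF$ and the base functions.

\medskip
{\bf Assumption 1.} The function $\phi$ is convex and there is $L>0$ such that, pointwise,
\begin{equation}
\label{lip}
|\phi_{f_\theta}-\phi_{f_{\theta'}}|\le L\,|f_\theta-f_{\theta'}|
\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}

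{\bf Assumption 2.} For some strictly convex $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$,
the excess risk $\mE(\theta)=Q(f_\theta)-Q(f^0)$ satisfies
$$
\mE(\theta)\ge G(\|f_\theta-f^0\|)\qquad\text{for all }\theta\in\Theta .
$$

Let $H(v)=\sup_{u\ge0}\{uv-G(u)\}$ for $v\ge0$. Then $\mE\ge0$, $H\ge0$ and
\begin{equation}
\label{young}
v\,\|f_\theta-f^0\|\le\mE(\theta)+H(v)\qquad\text{for all }\theta\in\Theta,\ v\ge0 .
\end{equation}

For $S\subset\{1,\ldots,m\}$ let $S'$ be its complement, and let $\theta_S$ be obtained
from $\theta$ by setting the coordinates outside $S$ to zero. The support of $\theta$ is
$S_\theta=\{k:\theta_k\ne0\}$.

\begin{definition}
A set $S$ satisfies the compatibility condition with a constant $A(S)>0$ if, for
$\theta\in\mathbb R^m$,
$$
|\theta_{S'}|_1\le3|\theta_S|_1\quad\Longrightarrow\quad
|\theta_S|_1\le\frac{\sqrt{|S|}}{A(S)}\,\|f_\theta\| .
$$
\end{definition}

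{\bf Assumption 3.} The oracle is chosen from a set $\Theta_1\subset\Theta$ of vectors
whose supports satisfy the compatibility condition.

\medskip
{\bf Assumption 4.} With $r=\sqrt{(\log m)/n}$, we have $|\psi_k(x,x')|\le1/r$ for all
$k,x,x'$.

\medskip
Put $C^2=\max_k\Ex\psi_k^2$ and $\hat C^2=\max_kU_n\psi_k^2$. For a constant $B$ define
$$
K=\max(C,6),\quad \hat K=\max(\hat C,6),\qquad
\lamn=BLKr,\quad \hlamn=BL\hat Kr .
$$
Given $\delta\in(0,\frac14)$, the oracle $\ths$ is a minimizer over $\Theta_1$ of
$$
(1+4\delta)\,\mE(\theta)+
8\delta H\left(\frac{\lamn\sqrt{|S_\theta|}}{\delta A(S_\theta)}\right),
$$
and $\eps^*$ denotes the minimal value.

\begin{theorem}
\label{main}
Let Assumptions 1--4 hold, $\delta\in(0,\frac14)$ and $B\ge384$. Then with probability at
least $1-3/m^2$
\begin{equation}
\label{main2}
Q(f_{\hth})-Q(f^0)+\hlamn|\hth-\ths|_1\le4\eps^* .
\end{equation}
\end{theorem}

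Theorem 1 of \citet{rej:15} takes $B>998$ and states that, with probability at least
$1-3/m^2$, at least one of \eqref{main2} and
$$
(1-4\delta)\left[Q(f_{\hth})-Q(f^0)\right]+\hlamn|\hth-\ths|_1\le2\eps^*
$$
is true. It is therefore contained in Theorem~\ref{main}.

\section{Discussion on the proof}
\label{discussion}

\subsection{On the stochastic part}

We pass from a $U$-statistic to independent pairs by the averaging device of
\citet{hoef:63}. It was applied to suprema by \citet[Lemma A.1]{clv:08} and is used in
the same way by \citet{rej:15}. The scalar estimate \eqref{scalar} is also classical
\citep{hoef:63}. We use it both for the process and for $\hlamn$.

After this reduction Rejchel bounds the mean of the supremum, and then needs a
concentration inequality for the deviation from the mean. Like \citet{bc:11}, we instead
compare the exponential moment with that of a linear process. A linear process attains
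its maximum over an $l_1$ ball at one of the $2m$ vertices, so only scalar sums remain.
A related maximal inequality for general losses and independent observations is
Lemma E.1 of \citet{cs:21}.

The comparison is Lemma~\ref{l_comp}. As an inequality it is not new: it amounts to
symmetrization \citep{gz:84} followed by the one-sided contraction inequality that
underlies Theorem 4.12 of \citet{ledtal:91}, and replacing one summand at a time is the
scheme of that proof. What we offer is a short derivation. For a single summand,
symmetrization reduces to the inequality of arithmetic and geometric means and Jensen's
inequality, so no second sample is introduced. The bound $pq\le xy$ in our proof is the
well-known argument for contraction of first moments, see \citet{mz:03}, written
multiplicatively. The inequality $(x-p)(x-q)\ge0$ carries it over to exponential moments,
and this replaces the case analysis of Ledoux and Talagrand.

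\subsection{On the deterministic part}

Moving from $\hth$ towards $\ths$ along a segment, and combining compatibility with
\eqref{young}, are ideas from \citet{geer:08} and \citet{bulgeer:11}, which Rejchel
follows. He distinguishes cases according to the size of the error on the support of the
oracle, and the two cases produce his two inequalities. We record the geometric
assumptions in the single inequality \eqref{second}, which is valid both inside and
outside the cone of the compatibility condition. This is why one conclusion suffices.
Moreover, our point on the segment turns out to be $\hth$ itself, so the argument need
not be repeated.

\section{Conclusions}
\label{conclusions}

The oracle inequality for ranking with the Lasso penalty follows from convexity and
Markov's inequality, with no loss in the constants or the confidence level. Apart from
Assumption 2, the proof uses three properties of the loss: the risks are finite,
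$\theta\mapsto\phi_{f_\theta}(z,z')$ is convex, and \eqref{lip} holds. It therefore applies
without change to the general pairwise losses $\tilde\phi[f(x,x'),y,y']$ mentioned by
\citet{rej:15}, whenever they have these properties.

\section*{Appendix}

Appendix~\ref{stochar} provides an event of high probability, and Appendix~\ref{detar}
derives the oracle inequality on it.

\appendix

\section{Stochastic arguments}
\label{stochar}

Let $N=\lfloor n/2\rfloor$. Since $N\ge n/3$, we have $Nr^2\ge\frac13\log m$. Draw a
uniform permutation $\pi$ of $\{1,\ldots,n\}$ independently of the sample and put
$V_i=(Z_{\pi(i)},Z_{\pi(N+i)})$ for $i=1,\ldots,N$. These pairs are independent copies of
$V=(Z,Z')$. Given the sample, the two indices in $V_i$ are uniform among ordered pairs of
distinct indices. Hence, for bounded $g$,
\begin{equation}
\label{pair}
N\,U_ng=\Ex\Big[\sum_{i=1}^Ng(V_i)\,\Big|\,Z_1,\ldots,Z_n\Big].
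\end{equation}

Put $W_k=\sum_{i=1}^Nr^2\psi_k^2(V_i)$. The summands are independent and lie in $[0,1]$ by
Assumption 4. Convexity gives $e^{sw}\le1+(e^s-1)w$ for $w\in[0,1]$ and all real $s$.
Therefore
\begin{equation}
\label{scalar}
\Ex\exp\left(sNr^2U_n\psi_k^2\right)\le\Ex e^{sW_k}
\le\exp\left[(e^s-1)Nr^2\,\Ex\psi_k^2\right],\qquad s\in\mathbb R,
\end{equation}
where the first step is \eqref{pair} and Jensen's inequality.

For $M>0$ let $\Theta_M=\{\theta\in\Theta:|\theta-\ths|_1\le M\}$ and
$$
D(M)=\sup_{\theta\in\Theta_M}
\left[Q(f_\theta)-Q(f_{\ths})-Q_n(f_\theta)+Q_n(f_{\ths})\right].
$$

\begin{theorem}
\label{th_random}
For every $M>0$ we have $\Pro\big(D(M)>16LMKr\big)\le1/m^2$.
\end{theorem}

The proof relies on the next lemma. Here $\sigma_1,\ldots,\sigma_N$ are independent
uniform signs, independent of all other variables.

\begin{lemma}
\label{l_comp}
Let $T$ be a nonempty countable set. Let $g_\theta,h_\theta$, $\theta\in T$, be uniformly
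bounded measurable functions such that, pointwise and for all $\theta,\theta'\in T$,
\begin{equation}
\label{dom}
|g_\theta|\le|h_\theta|,\qquad|g_\theta-g_{\theta'}|\le|h_\theta-h_{\theta'}| .
\end{equation}
Then
$$
\Ex\sup_{\theta\in T}\exp\Big(\sum_{i=1}^N[\Ex g_\theta-g_\theta(V_i)]\Big)\le
\Ex\sup_{\theta\in T}\exp\Big(\sum_{i=1}^N2\sigma_ih_\theta(V_i)\Big).
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l_comp}]
We replace the summands on the left by those on the right, one at a time. At step $i$
condition on all $(V_j,\sigma_j)$ with $j\ne i$. The other summands then contribute a
fixed factor $w_\theta>0$, bounded in $\theta$. For a bounded family $u=(u_\theta)$ write
$F(u)=\sup_\theta w_\theta e^{2u_\theta}$. It suffices to show that
\begin{align*}
\Ex\sup_\theta w_\theta e^{\Ex g_\theta-g_\theta(V)}
&\le\tfrac12\,\Ex\big[F(g(V))+F(-g(V))\big]\\
&\le\tfrac12\,\Ex\big[F(h(V))+F(-h(V))\big].
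\end{align*}
The first inequality follows from $e^{s+t}\le\frac12(e^{2s}+e^{2t})$ and from
$F(\Ex g)\le\Ex F(g(V))$, which is Jensen's inequality.

The second holds for each value of $V$, which we fix and omit. Let $p=F(g)$, $q=F(-g)$,
and let $x\ge y>0$ be the numbers $F(h),F(-h)$ in decreasing order. By \eqref{dom} we have
$p,q\le F(|h|)=x$ and
$$
pq=\sup_{\theta,\theta'}w_\theta w_{\theta'}e^{2(g_\theta-g_{\theta'})}
\le\sup_{\theta,\theta'}w_\theta w_{\theta'}e^{2|h_\theta-h_{\theta'}|}=xy ,
$$
where the last equality uses the symmetry between $\theta$ and $\theta'$. Thus
$$
0\le(x-p)(x-q)\le x\,(x+y-p-q),
$$
and so $p+q\le x+y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_random}]
By \eqref{lip} and Assumption 4 the expression maximized in $D(M)$ is continuous in
$\theta$, so we may take the supremum over a countable dense set $T\subset\Theta_M$. The
functions
$$
g_\theta=\frac r{LMK}\,(\phi_{f_\theta}-\phi_{f_{\ths}}),\qquad
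h_\theta=\frac r{MK}\,(f_\theta-f_{\ths}),\qquad\theta\in T,
$$
satisfy \eqref{dom} by \eqref{lip} and are bounded by $1/K$. Put
$R_k=\frac{2r}K\sum_i\sigma_i\psi_k(V_i)$. Since $|\theta-\ths|_1\le M$, we have
$\sum_i2\sigma_ih_\theta(V_i)\le\max_k|R_k|$. Using first \eqref{pair} with Jensen's
inequality and then Lemma~\ref{l_comp}, we get
\begin{align*}
\Ex\exp\Big(\frac{Nr\,D(M)}{LMK}\Big)
&\le\Ex\sup_{\theta\in T}\exp\Big(\sum_{i=1}^N[\Ex g_\theta-g_\theta(V_i)]\Big)\\
&\le\Ex\max_ke^{|R_k|}\le\sum_{k=1}^m\Ex\left(e^{R_k}+e^{-R_k}\right).
\end{align*}
Average over the signs using $\cosh t\le e^{t^2/2}$. Then apply \eqref{scalar} with
$s=2/K^2\le1$, for which $e^s-1\le2s$. As $\Ex\psi_k^2\le K^2$, this gives
$$
\Ex e^{\pm R_k}\le\Ex e^{2W_k/K^2}\le e^{4Nr^2}.
$$
By Markov's inequality,
$$
\Pro\big(D(M)>16LMKr\big)\le2m\,e^{4Nr^2-16Nr^2}\le2m^{-3}\le m^{-2}.
$$
\end{proof}

It remains to compare the two smoothing parameters.

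\begin{lemma}
\label{l_random}
With probability at least $1-2/m^2$ we have $\lamn/2\le\hlamn\le2\lamn$.
\end{lemma}

\begin{proof}
Let $\mu=Nr^2K^2$, so that $\mu\ge12\log m$. If $\hat K>2K$, then $U_n\psi_k^2>4K^2$ for
some $k$. Markov's inequality and \eqref{scalar} with $s=1$ give
$$
\Pro(\hat K>2K)\le m\,e^{(e-1)\mu-4\mu}\le m\,e^{-2\mu}\le m^{-2}.
$$
The event $\hat K<K/2$ is empty unless $K=C$. In that case fix $k$ with
$\Ex\psi_k^2=K^2$. The event implies $U_n\psi_k^2<K^2/4$, so Markov's inequality and
\eqref{scalar} with $s=-1$ give
$$
\Pro(\hat K<K/2)\le e^{(1/e-1)\mu+\mu/4}\le e^{-\mu/4}\le m^{-2}.
$$
\end{proof}

\section{Deterministic arguments}
\label{detar}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\eps^*<\infty$. Write $S=S_{\ths}$, $\mE^*=\mE(\ths)$ and
$v=\lamn\sqrt{|S|}/(\delta A(S))$, so that
$$
\eps^*-\mE^*=4\delta\left[\mE^*+2H(v)\right]\ge0 .
$$
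Fix $\eps>\eps^*$ and let $M=8\eps/\lamn>0$. Then $16LMKr=128\eps/B\le\eps/3$. By
Theorem~\ref{th_random} and Lemma~\ref{l_random}, the event
$$
\{D(M)\le\eps/3\}\cap\{\lamn/2\le\hlamn\le2\lamn\}
$$
has probability at least $1-3/m^2$. We work on this event.

If $|\hth-\ths|_1\le M$, let $\tth=\hth$. Otherwise let $\tth$ be the point of the segment
from $\ths$ to $\hth$ with $|\tth-\ths|_1=M$. Then $\tth\in\Theta_M$, because $\Theta$ is
convex. Put
$$
a=|(\tth-\ths)_S|_1,\qquad b=|(\tth-\ths)_{S'}|_1 .
$$
The criterion \eqref{crit} is convex and minimal at $\hth$, so its value at $\tth$ is at
most its value at $\ths$. Also $|\tth|_1-|\ths|_1\ge b-a$, since $\ths$ vanishes outside
$S$. Hence $Q_n(f_{\tth})-Q_n(f_{\ths})+\hlamn(b-a)\le0$, and $D(M)\le\eps/3$ yields
\begin{equation}
\label{first}
\mE(\tth)+\hlamn(b-a)\le\mE^*+\eps/3 .
\end{equation}
We also have
\begin{equation}
\label{second}
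\hlamn(2a-b)\le\mE(\tth)+\eps^*-\mE^* .
\end{equation}
Indeed, the right-hand side is nonnegative, so we may suppose that $b\le2a$. Then the
compatibility condition applies to $\tth-\ths$. Together with the triangle inequality,
\eqref{young} and $4\delta<1$ it gives
\begin{align*}
2\hlamn a\le4\lamn a&\le4\delta v\,\|f_{\tth}-f_{\ths}\|\\
&\le4\delta\big[\mE(\tth)+\mE^*+2H(v)\big]\le\mE(\tth)+\eps^*-\mE^* .
\end{align*}

Adding three times \eqref{first} to twice \eqref{second}, we obtain
\begin{equation}
\label{sum}
\mE(\tth)+\hlamn|\tth-\ths|_1\le\mE^*+2\eps^*+\eps<4\eps .
\end{equation}
Since $\hlamn M\ge\lamn M/2=4\eps$, this forces $|\tth-\ths|_1<M$, and therefore
$\tth=\hth$. Thus \eqref{sum} shows that, for every $\eps>\eps^*$,
$$
\Pro\left(\mE(\hth)+\hlamn|\hth-\ths|_1\le4\eps\right)\ge1-\frac3{m^2}.
$$
Distribution functions are right-continuous, so letting $\eps\downarrow\eps^*$ completes
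the proof.
\end{proof}

\end{document}
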